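# Economic Security Beyond One-Third: The Exact Trade-off Between the Cost of an Attack and the Number of Stalls

Claude

*Autonomous unpublished manuscript*

## Abstract

Budish, Lewis-Pye and Roughgarden studied proof-of-stake protocols with two message delays: a typical delay $\Delta$ and a much larger worst-case delay $\Delta^*$. Their protocol confirms at a speed set by $\Delta$ against adversaries with less than one-third of the stake. It makes any adversary with less than two-thirds pay one-third of the stake for a consistency violation. They showed that this cost is optimal if confirmation must *always* be fast.

We determine the optimal cost when confirmation may be slow during $K$ periods of length about $2\Delta^*$, called *stalls*, in an entire infinite execution. We work with $n$ equal-stake seats whose honest holders are always active.

- Suppose that the network is in fact fast and that a fixed set of $f<n/3$ seats is Byzantine. The largest cost of reversal that can be guaranteed quickly, outside $K$ stalls, is exactly
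$$\left\lceil n-\frac{f}{1-2^{-(K+1)}}\right\rceil .$$
As a fraction of the stake, with $f\approx n/3$, this is $1/3,\ 5/9,\ 13/21,\dots$, tending to $2/3$. Randomization does not improve these fractions.
- One protocol attains every point of this curve at once, while its ordinary confirmations never stall. It attaches a *price* to each confirmation. If delays are at most $\Delta^*$ and fewer than $n-f$ seats are Byzantine, then undoing a confirmation costs the attacker at least its price.
- When seats change hands, the optimal number of stalls is determined up to a constant factor. It grows with the turnover of honest stake, and the adversary gains nothing by changing its own identifiers.
- For a fixed set of $2f+1$ players, optimal synchronous resilience is compatible with latency independent of $\Delta^*$ on a fast network, outside $\lfloor\log_2(f+1)\rfloor$ stalls. No deterministic protocol has fewer.

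## 1 Introduction

### 1.1 How Expensive Can an Attack Be Made?

A merchant who accepts a payment on a proof-of-stake blockchain wants to know how much an attacker must lose to undo it. Budish, Lewis-Pye and Roughgarden [4] gave this question a formal setting. They call a protocol *EAAC* (expensive to attack in the absence of collapse) if every consistency violation costs the attacker some of its stake, while honest players lose none. They asked how large the cost can be made, and whether any protocol could be more economically secure than Ethereum.

Their positive result uses a delay bound $\Delta$ that holds in normal operation (seconds, say) and a bound $\Delta^*$ that holds even under attack (days, say). The protocol has latency independent of $\Delta^*$ when less than one-third of the stake is Byzantine. It is EAAC when less than two-thirds is Byzantine, and a violation costs one-third of the stake.

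The reason for the figure of one-third goes back to Dwork, Lynch and Stockmeyer [8]. A fast protocol must proceed when $f$ of its $n$ validators are silent. Two groups of $f$ honest validators that cannot hear each other will therefore both proceed, provided the other $n-2f$ talk to both. Only those $n-2f$ can be punished.

A merchant who wants more appears to have two options. It can wait for a larger quorum [21], which $f$ silent validators can deny it forever. Or it can wait for time of order $\Delta^*$ [15], and against those same validators it must do so for every payment.

The partition argument, however, concerns a single decision. A blockchain makes an unending sequence of decisions, and an adversary that delays one of them reveals which validators it controls. We ask how often the adversary can really force the long wait. The answer is a logarithmic number of times, and we find that number exactly.

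### 1.2 Overview of Results

**Prices and stalls.** We let a protocol attach a *price* to each ledger that it confirms. The price is *sound* if the ledger can be undone only at the cost of that much slashed Byzantine stake. For a level $a$, an *$a$-stall* is a period in which transactions fail to receive a price above $a$ promptly. All our bounds are expressed through
$$K(a,k):=\left\lfloor \log_2\frac{n-a}{n-a-k}\right\rfloor\qquad(a+k<n).$$

**Impossibility of fewer stalls.** Against every deterministic protocol with sound prices, $k$ Byzantine seats can cause $K(a,k)$ stalls on a fast network (Theorem 1). They need only delay their own messages. In the limit of many seats, the same thresholds hold for randomized protocols, even when the delayed seats are chosen at random in advance (Theorem 2).

**Possibility of matching the bound at every level.** Our main result (Theorem 3) is a protocol, called Margin, with the consistency, liveness and EAAC guarantees of [4]. Its prices are sound whenever delays are at most $\Delta^*$ and fewer than $n-f$ seats are Byzantine.

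Suppose the network is fast and at most $k\le f$ seats are ever Byzantine. Then for every $a<n-f$, Margin has at most $K(a,k)$ $a$-stalls. The protocol is told neither $a$ nor $k$. For $k=f\approx n/3$, the optimum is as follows.

| Stalls in the whole execution | 0 | 1 | 2 | 3 | $\lfloor\log_2(f+1)\rfloor$ |
|---|---|---|---|---|---|
| Price, as a fraction of the stake | 1/3 | 5/9 | 13/21 | 29/45 | 2/3 |

The first column is the bound of [4]. In the second, a merchant who accepts a single stall is safe from an attacker with 55% of the stake. In the last, the price exceeds the entire stake of every adversary that the protocol of [4] can punish. Such an adversary cannot undo the merchant's payments at any cost.

**Outages and turnover.** If the network becomes fast only at an unknown time, Margin has at most $2K(a,f)+2$ stalls afterwards, provided honest players keep their seats. Suppose instead that honest players give up $N$ seats. Then for $K(a,f)\ge1$, the optimal number of stalls is
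$$\Theta\Big(K(a,f)\cdot\Big(1+\frac{N}{n-a-f}\Big)\Big).$$
For this last bound, one parameter of Margin is tuned to $a$.

**Between partial synchrony and synchrony.** Consistency against $a$ faults and liveness against $f$ faults require $a+2f<n$ in partial synchrony [8]. Under synchrony, $a+f<n$ suffices [19]. Theorems 1 and 4 fill in the range between these bounds. For a fixed validator set, with $f\le a$ and $a+f<n$, a deterministic protocol can be fast outside $K$ stalls exactly when
$$a+\frac{f}{1-2^{-(K+1)}}<n .$$
Here consistency is required whenever delays are at most $\Delta^*$, and speed whenever they are at most $\Delta$.

### 1.3 Discussion

**What a stall costs.** During a stall, Margin continues to confirm transactions at full speed, with price at least $n-2f$. Only users who demand a higher price wait. The higher prices are thus added to the guarantees of [4] without weakening them. A confirmation with price $n-2f$ may still be undone at that cost.

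**Scope.** We assume a fixed number of equal-stake seats, and we do not optimize communication. "Fast" means latency $O(n\Delta)$ for a known $\Delta$. Lateness is never punished, since it may be the fault of the network. As in [4], the analysis ends once honest players agree on a post-slashing ledger. We leave open the exact number of stalls after an outage, which lies between $K(a,f)$ and $2K(a,f)+2$.

### 1.4 Further related work

**Flexible confirmation.** Malkhi, Nayak and Ren [18] and Xiang et al. [25] let clients obtain more safety from larger quorums. Neu et al. [21] attain the frontier $a+2f<n$ for all clients at once, using an extra round of votes on the output of a base protocol. Civit et al. [6] use such a round for accountability, and we use it too. CoBRA [2] finalizes more value when participation is high. Orcaella [12] gives a recovery procedure that preserves flexible confirmations up to the same frontier. Our recovery procedure is close to those of [4, 12, 15]. Our results concern the region beyond the frontier.

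**Fast paths and slow paths.** Pass and Shi show that responsiveness is impossible against one-third of the players [22], and that it can be had optimistically [23]. Our slow path is the familiar wait for evidence of equivocation [1], which Lewis-Pye and Roughgarden [15] use to bound rollback. Their paper trades resilience against a bounded number of *consistency* violations. Ours studies the corresponding question for lapses in speed.

**Learning who is faulty.** The closest precedent is XFT [17]. It tolerates $f$ faults among $2f+1$ players by rotating through groups of $f+1$ until one works, which may take exponentially many changes. Jehl [11] selects groups with polynomially many changes.

Discounting unresponsive participants also underlies dynamic voting [10], player elimination [9] and the inactivity leak of Casper [5]. Blaming late voters by counting reports appears in [13], and our count of stalls resembles a mistake bound in online learning [16]. To our knowledge, the logarithmic bound, its optimality among all protocols, and its consequence for the cost of an attack are new.

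## 2 The model

We use the framework of [4, 14], specialized to proof-of-stake.

**Players.** Time consists of timeslots $1,2,\dots$, and players know the current timeslot. Each player controls any number of identifiers, and signatures are ideal. A fixed, unknown set of players is Byzantine. Players may be active or inactive, and some honest player is active at each timeslot. An environment sends signed transactions to active players. There are no external resources.

**Message delays.** Players disseminate messages. There is a known bound $\Delta\ge1$ and an unknown timeslot GST. A message disseminated at $t$ has been received by every player that is active at any $t'\ge\max\{t,\mathrm{GST}\}+\Delta$. There is also a known $\Delta^*\ge\Delta$. An execution is *timely* if the same holds for all $t'\ge t+\Delta^*$.

**Ledgers.** A *ledger* is a finite sequence of transactions, possibly including bookkeeping transactions created by the protocol. Two ledgers are *compatible* if one is a prefix of the other. At each timeslot, each active honest player *confirms* a ledger. This ledger contains an environment transaction only if the player has seen it. A ledger is *adopted* once it is a prefix of a ledger confirmed by an honest player.

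An execution is *consistent* if all adopted ledgers are compatible and no honest player's ledger ever shrinks. It is *live with latency $T$* if each transaction received by an honest player at $t$ is confirmed by all active honest players from $\max\{t,\mathrm{GST}\}+T$ on.

**Seats.** There are $n$ seats, each backed by one unit of stake. A ledger assigns the seats to distinct identifiers. A *handover* is an environment transaction that gives a set of seats, all at once, to identifiers that have not held a seat before. An identifier's unit stays in escrow from the time it takes its seat until the ledger *releases* or *slashes* it. An *honest departure* is the handover of one seat by an honest identifier.

**Bounded adversaries and participation.** An execution is *$b$-bounded* if every adopted ledger gives at most $b$ seats to Byzantine identifiers. We use the quasi-permissionless setting in the following form. An honest player is active from the timeslot at which a ledger giving it a seat is adopted, until it confirms the release of the corresponding unit.

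## 3 The price of a confirmation

Slashing counts only if honest players agree on it and the attacker has not already cashed out.

**Definition 1.** The Byzantine players *forfeit $x$ units* in an execution if the following holds. From some timeslot on, all active honest players confirm the same ledger. This ledger slashes at least $x$ Byzantine identifiers, none of which is released in any adopted ledger.

A protocol is *EAAC with cost $x$* in a class of executions if two conditions hold in each of them. No adopted ledger slashes an honest identifier. If the execution is inconsistent, the Byzantine players forfeit $x$ units.

This is the requirement that [4] expresses through canonical proof-of-stake investment and valuation functions, with the loss measured in units of stake.

We now refine it to individual confirmations. At any timeslot, an active honest player may *price* prefixes of its ledger at values in $\mathbb N\cup\{\infty\}$. It prices a transaction above $a$ if it prices some ledger containing that transaction above $a$. A ledger is *permanent* if, from some timeslot on, it is a prefix of the ledger of every active honest player. This allows it to be set aside temporarily during a recovery.

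**Definition 2.** Prices are *sound* in an execution if, whenever an honest player prices a ledger at $\pi$, either that ledger is permanent or the Byzantine players forfeit $\pi$ units.

**Definition 3.** Fix a latency $T$ and a length $W$. A timeslot $t\ge\mathrm{GST}$ is *$a$-delayed* if an honest player receives a transaction from the environment at $t$, and some honest player active at some $t'\ge t+T$ does not price it above $a$ at $t'$. The *number of $a$-stalls* is the least number of intervals of length $W$ that cover all $a$-delayed timeslots.

## 4 Impossibility results

Our lower bounds use only a weak consequence of soundness. Call a protocol *$a$-safe* if the following holds in every timely execution in which at most $a$ Byzantine identifiers ever hold stake: all ledgers that honest players price above $a$ are compatible.

If prices are sound in all timely $b$-bounded executions, then the protocol is $a$-safe for every $a\le b$. Indeed, two incompatible ledgers cannot both be permanent, and $a$ identifiers cannot forfeit $a+1$ units.

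In this section, ledgers and prices may depend on a player's entire history.

**Theorem 1 (Impossibility Result for Deterministic Protocols).** *Let $a+k<n$, let $T<\Delta^*$, and let $W$ be arbitrary. Consider any deterministic $a$-safe protocol.*

1. *Some $k$-bounded execution with $\mathrm{GST}=0$ and no handovers has at least $K(a,k)$ $a$-stalls.*
2. *Suppose that, when all players are honest, handovers eventually take effect and the outgoing stake is eventually released. Then for every $N$, some $k$-bounded execution with $\mathrm{GST}=0$ and at most $N$ honest departures has at least $K(a,k)\,(1+\lfloor N/(n-a-k)\rfloor)$ $a$-stalls.*

**Theorem 2 (Impossibility Result for Randomized Protocols).** *Fix $c,\rho\in(0,1)$ and an integer $K\ge1$ with $\rho>(1-c)(1-2^{-K})$. Let $a=\lfloor cn\rfloor$, let $T<\Delta^*$, and let $W$ be arbitrary. Consider randomized protocols, one for each $n$, for which no adversary violates $a$-safety with probability more than $\delta_n$, where $\delta_n\to0$.*

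*Then, with $\mathrm{GST}=0$ and no handovers, an adversary with at most $\rho n$ seats causes at least $K$ $a$-stalls with probability $1-o(1)$. It chooses whose messages to delay, and when, before the execution begins.*

## 5 Optimal prices: possibility results

**Theorem 3 (Optimal Prices in the Quasi-Permissionless Setting).** *Let $n>3f$ and $f\le\kappa<n$. There is a deterministic protocol, whose ledgers and prices are functions of the set of messages a player has seen, with the following properties. Here $T=O(n\Delta)$ is independent of $\Delta^*$, and $W=2\Delta^*+T$.*

1. *Every $(n-2f-1)$-bounded execution is consistent. Every $f$-bounded execution is live with latency $T$. After GST in such an execution, transactions are priced at $\infty$, and outgoing stake is released, within time $2\Delta^*+O(n\Delta)$.*
2. *In timely $(n-f-1)$-bounded executions, the protocol is EAAC with cost $n-2f$ and its prices are sound. If such an execution is also $a$-bounded, then every ledger priced above $a$ is permanent.*
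3. *Suppose $\mathrm{GST}=0$ and at most $k\le f$ seats are ever held by Byzantine identifiers. Then for every $a<n-f$, there are at most $K(a,k)$ $a$-stalls.*
4. *Consider an $f$-bounded execution in which at most $N$ honest departures are adopted from GST on. For every $a<n-\kappa$, the number of $a$-stalls is at most*
$$\big(K(a,\kappa)+1\big)\Big(2+\frac{N}{\kappa+1-f}\Big).$$

The bound $n-f-1$ in part 2 is the one that appears in [4]. It is argued there, using a result of Tas et al. [24], to be necessary for confirmation rules of this kind.

**Corollary 1.** *Let $n>3f\ge3$, take $T$ and $W$ from Theorem 3, and suppose $T<\Delta^*$. Consider deterministic protocols whose prices are sound in all timely $(n-f-1)$-bounded executions. Ask for the largest $\pi\le n-f$ such that there are at most $K$ $(\pi-1)$-stalls in every $f$-bounded execution with $\mathrm{GST}=0$ and no handovers. The best achievable value is*
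$$\pi=\left\lceil n-\frac{f}{1-2^{-(K+1)}}\right\rceil .$$

*Proof.* By Theorems 1 and 3, the price $a+1\le n-f$ is achievable exactly when $K(a,f)\le K$. This says that $(n-a)/(n-a-f)<2^{K+1}$, or equivalently that $a<n-f/(1-2^{-(K+1)})$. ∎

Part 4 of Theorem 3, with $\kappa=f$ and $N=0$, gives the bound $2K(a,f)+2$ after an outage. With $\kappa=f+\lfloor(n-a-f)/2\rfloor$, it gives at most
$$\big(K(a,f)+2\big)\Big(2+\frac{2N}{n-a-f}\Big)$$
stalls. This is within a constant factor of Theorem 1 whenever $K(a,f)\ge1$.

For a fixed validator set, we can also drop the condition $n>3f$. In the next theorem, every confirmed ledger is regarded as priced at $a+1$, so a stall is a delay in confirmation itself.

**Theorem 4 (Synchronous Resilience with Few Stalls).** *Let $f\le a$ and $a+f<n$, and suppose there are no handovers. There is a deterministic protocol that is consistent in all timely $a$-bounded executions, and live with latency $O(n\Delta^*)$ in all timely $f$-bounded executions. If $\mathrm{GST}=0$ and $k\le f$ seats are Byzantine, it has at most $K(a,k)$ $a$-stalls, with $T=O(n\Delta)$ and $W=O(\Delta^*+n\Delta)$.*

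Theorem 1 shows that this count is optimal when $T<\Delta^*$. For $n=2f+1$ and $a=k=f$, it equals $\lfloor\log_2(f+1)\rfloor$.

## 6 Overview of the Margin protocol and the proof of Theorem 3

**Votes and margins.** A standard agreement protocol chooses each block, and the validators then vote on it once. The chain records a set $E$ of seats that have been reported late. The *margin* of a block is the number of seats outside $E$ that voted for it, minus the number outside $E$ that did not. Sibling blocks use the same set $E$. So if two siblings both have margin at least $\pi$, then at least $\pi$ seats voted twice. This holds however $E$ was chosen, so false reports cannot make a price unsound.

**Why stalls are rare.** Fix $a$ and consider the slack $s=n-a-|E|$. The margin falls to $a$ only if at least $s/2$ seats outside $E$ are late. These seats then join $E$, and the slack halves. On a fast network only Byzantine seats join $E$, so the slack never falls below $n-a-k$.

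**Slow votes.** A validator votes a second time if it sees no competing block for $2\Delta^*$ timeslots. A quorum of these slow votes rules out every competitor. It ends a stall, and it is also the condition for releasing stake. So if a fork is ever revealed, however late, those responsible are still in escrow.

**The recovery procedure.** After a fork, the validators agree on the evidence and follow the higher-priced branch at each point. Any abandoned confirmation has then lost to a branch of at least its own price. The double votes needed to pay that price are in the evidence.

## 7 Impossibility result for deterministic protocols: The proof of Theorem 1

**The intuition.** Set aside $a$ seats and split the others into two halves. If the protocol could proceed quickly without either half, the $a$ seats could make it do both at once. So the silence of one of the halves causes a stall. We keep that half silent and repeat the argument inside the other half.

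**Schedules.** Give each seat to a different player, and keep these players active. In a *schedule*, every player runs the honest code and messages take one timeslot, except during certain disjoint windows $I_j=[t_j,t_j+\Delta^*)$. In each window a set of players is *muted*: everything they disseminate during $I_j$ reaches the other players at $t_j+\Delta^*$.

A schedule has two readings, which give every player the same view.

- **(A)** The network is fast, with $\mathrm{GST}=0$. The players that are ever muted are Byzantine and hold back their messages.
- **(B)** All players are honest. The execution is timely, and GST follows the last window.

**The formal proof.** Put $m=n-a$ and $K=K(a,k)$, so that $\lfloor m/2^K\rfloor\ge m-k\ge1$. Let $Y$ be a set of $a$ players, and let $R_0$ be the other $m$.

We construct windows $I_1,\dots,I_K$, more than $W$ apart, and sets $R_0\supseteq\dots\supseteq R_K$ with $|R_j|\ge\lfloor m/2^j\rfloor$. They will have two properties:

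- The set muted in $I_j$ is $R_0\setminus R_j$.
- The players in $R_j$ receive a new transaction at $t_j$, and none of them prices it above $a$ during $I_j$.

Suppose the first $j-1$ windows have been constructed, and choose $t_j$ late enough. Split $R_{j-1}$ into sets $X$ and $Z$, each of size at least $\lfloor m/2^j\rfloor$. Let $E=R_0\setminus R_{j-1}$. Take two new transactions $\mathtt{tr}_X$ and $\mathtt{tr}_Z$ that do not affect stake. Consider three ways of continuing from $t_j$.

**Execution 1.** The set $E\cup Z$ is muted in $I_j$, and the players in $X$ receive $\mathtt{tr}_X$ at $t_j$.

**Execution 2.** The set $E\cup X$ is muted in $I_j$, and the players in $Z$ receive $\mathtt{tr}_Z$ at $t_j$.

**Execution 3.** The players in $Y$ are Byzantine and all others are honest. Before $t_j$, everyone behaves as in reading (B). At $t_j$, the players in $X$ receive $\mathtt{tr}_X$ and those in $Z$ receive $\mathtt{tr}_Z$. Each player in $Y$ then runs two copies of the honest code from its current state.

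During $I_j$, the first copies and the players in $X$ hear one another after one timeslot. So do the second copies and the players in $Z$. Each copy ignores all other messages sent during $I_j$, and those messages reach honest players at $t_j+\Delta^*$. Take this timeslot to be GST. The execution is timely and has $a$ Byzantine seats.

**Analysis.** Until the end of $I_j$, the players in $X$ cannot distinguish Executions 1 and 3. The players in $Z$ cannot distinguish Executions 2 and 3.

Suppose that, during $I_j$, some player in $X$ prices $\mathtt{tr}_X$ above $a$ in Execution 1, and some player in $Z$ prices $\mathtt{tr}_Z$ above $a$ in Execution 2. Then both do so in Execution 3. Each of the two ledgers contains a transaction that the other lacks, so they are incompatible. This contradicts $a$-safety.

So one of Executions 1 and 2 extends the schedule as required, with $R_j=X$ or $R_j=Z$ respectively.

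Now take reading (A) of the final schedule. There are $m-|R_K|\le k$ Byzantine players. The nonempty set $R_K$ consists of honest players and is contained in every $R_j$. Since $t_j+T\in I_j$, each $t_j$ is $a$-delayed. These timeslots are more than $W$ apart, which proves part 1.

For part 2, issue a handover after $I_K$ that gives all the seats of $R_0$ to new players, who are active from then on. By the hypothesis, applied to reading (B), all players eventually confirm the handover and the release of the outgoing stake. The outgoing players then become inactive. Repeat the construction with the same set $Y$ and the new players in place of $R_0$. Earlier generations are honest and inactive in Execution 3, so the argument is unchanged.

In reading (A), let exactly $m-k$ members of each generation's set $R_K$ be honest, and let the rest of that generation be Byzantine. Every ledger then has exactly $k$ Byzantine seats. Each handover involves $m-k$ honest departures and yields $K$ further stalls. ∎

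## 8 Impossibility result for randomized protocols: The proof of Theorem 2

Choosing between $X$ and $Z$ at random would give only about $K/2$ stalls in expectation. To obtain all $K$, we use a case of reverse hypercontractivity, due to Mossel, Oleszkiewicz and Sen [20]. We include a proof.

**Lemma 1.** *Let $\nu$ be a distribution on $\{0,1\}^2$ with full support and both marginals equal to $\mu$. There is a constant $C\ge1$ with the following property. For every $d$ and every $\varphi:\{0,1\}^d\to[0,1]$, if $(x,y)\sim\nu^d$ then $\mathbb E[\varphi(x)\varphi(y)]\ge(\mathbb E\,\varphi(x))^C$.*

*Proof.* Write $\|\varphi\|_q=(\mathbb E\,\varphi^q)^{1/q}$. We find $q\in(0,1)$ such that, for all nonnegative $\varphi$ and $\psi$,
$$\mathbb E[\varphi(x)\psi(y)]\ge\|\varphi\|_q\|\psi\|_q. \tag{1}$$
The lemma then follows with $C=2/q$, because $\varphi^q\ge\varphi$ on $[0,1]$.

It suffices to prove (1) for $d=1$. For larger $d$, condition on the last pair of coordinates and apply induction to the others. Then apply the case $d=1$ to the two resulting norms, viewed as functions of the last coordinate.

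For $d=1$, write $\nu=\alpha(\mu\times\mu)+(1-\alpha)\nu'$, where $\alpha\in(0,1)$ and $\nu'$ has marginals $\mu$. Let $A$ and $G$ denote arithmetic and geometric means under $\mu$. Then
$$\mathbb E[\varphi(x)\psi(y)]\ge\alpha A_\varphi A_\psi+(1-\alpha)G_\varphi G_\psi\ge\big(\alpha A_\varphi+(1-\alpha)G_\varphi\big)\big(\alpha A_\psi+(1-\alpha)G_\psi\big).$$
The first step is the AM–GM inequality under $\nu'$. In the second, the difference between the two sides is $\alpha(1-\alpha)(A_\varphi-G_\varphi)(A_\psi-G_\psi)\ge0$.

It remains to choose $q$ so that $\|\varphi\|_q\le\alpha A_\varphi+(1-\alpha)G_\varphi$ for all $\varphi$. By scaling, we may assume that $\varphi$ takes the values $1$ and $z\in[0,1]$, in one of two orders. Consider the ratio
$$\frac{\|\varphi\|_q-G_\varphi}{A_\varphi-G_\varphi}.$$
It is continuous for $z\in[0,1)$, and Taylor expansion shows that it tends to $q$ as $z\to1$. At each $z\in[0,1]$, it decreases to $0$ as $q\downarrow0$. By Dini's theorem, it is uniformly at most $\alpha$ for small $q$. ∎

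**The adversary.** Choose $\gamma\in(1-c,1)$ with $\gamma(1-2^{-K})<\rho$. Put $e_j=\gamma(1-2^{-j})$, so that $2e_j-e_{j-1}=\gamma$. Give each player an independent uniform label in $[0,1]$, and let $E_j$ be the set of players with label below $e_j$.

Fix $K$ windows more than $W$ apart, and mute $E_j$ in $I_j$. At $t_j$, give all unmuted players a transaction drawn uniformly from a new pool of $n$ transactions that do not affect stake. Let $F_j$ be the event that all but at most $\sqrt n$ of the unmuted players price it above $a$ during $I_j$.

**Each $F_j$ is unlikely.** Let $\omega$ specify the random tapes of all players and oracles, together with the muted sets and transactions of the earlier windows. Given $\omega$, the set $E_j\setminus E_{j-1}$ contains each player outside $E_{j-1}$ independently, with probability
$$p=\frac{e_j-e_{j-1}}{1-e_{j-1}}\in(0,\tfrac12).$$
Let $\varphi_\omega(S)$ be the probability of $F_j$, over the choice of transaction, when this set is $S$.

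Choose $\theta\in(0,p)$ with $1-\gamma+\theta<c$. Draw a pair $(S,S')$ by treating the players outside $E_{j-1}$ independently. A player is in both sets with probability $\theta$, in $S$ alone with probability $p-\theta$, and in $S'$ alone with probability $p-\theta$. Let $X=S'\setminus S$ and $Z=S\setminus S'$, and let $Y$ consist of the players outside $E_{j-1}\cup S\cup S'$. Draw two transactions independently from the pool.

Each player lies in $Y$ with probability at most $1-\gamma+\theta<c$. So with probability $1-o(1)$, we have $|Y|\le a$, both $|X|$ and $|Z|$ exceed $\sqrt n$, and the two transactions differ.

In that case, run Execution 3 of Section 7 with $E=E_{j-1}\cup(S\cap S')$. Each copy of a player in $Y$ is also given the transaction of its own side, and both copies use the same random tape. The $X$ side then sees the schedule in which $E_{j-1}\cup S$ is muted. The $Z$ side sees the schedule in which $E_{j-1}\cup S'$ is muted.

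If $F_j$ holds in both schedules, then honest players in $X$ and $Z$ price incompatible ledgers above $a$. Jensen's inequality and Lemma 1 now give
$$\Pr[F_j]^C\le\mathbb E_\omega\big[(\mathbb E_S\,\varphi_\omega(S))^C\big]\le\mathbb E\big[\varphi_\omega(S)\varphi_\omega(S')\big]\le\delta_n+o(1).$$

**Analysis.** With probability $1-o(1)$, no $F_j$ occurs and $|E_K|\le\rho n$. (If $E_K$ is larger, the adversary does nothing.) When $F_j$ fails, more than $\sqrt n$ unmuted players do not price the transaction above $a$ during $I_j$. Given everything up to that window, each of them lies outside $E_K$ independently, with probability at least $1-\rho$. So with probability $1-o(1)$, one of them is honest in reading (A), and $t_j$ is $a$-delayed. ∎

## 9 A possibility result: the proof of Theorem 3

### 9.1 Review of two standard tools

**Validated agreement** [3, 8]. For $n>3f$, there is a deterministic protocol with the following guarantees when at most $f$ of its $n$ parties are Byzantine. Honest parties start, possibly at different times, with inputs satisfying a public validity predicate. They decide only valid values, and no two decide differently. If all have started by $t$ and remain active, then all decide by $\max\{t,\mathrm{GST}\}+T_A$, where $T_A=O(n\Delta)$. One example is single-shot Tendermint with rotating leaders and views fixed by the clock.

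**Interactive consistency with bound $D$** [7]. Each of $n$ parties broadcasts its input using the Dolev–Strong protocol, with rounds of length $2D$ measured from its own start. Each honest party outputs a vector after time $O(nD)$, and its own entry is its input. Suppose honest parties start within $D$ of each other, remain active, and receive messages within $D$. Then they all output the same vector, however many parties are Byzantine.

### 9.2 The formal specification of the main protocol

A player has *seen* a message if it has created or received it, possibly inside another message. Honest players disseminate every message when they first see it. We write $M$ for the set of messages a player has seen, and $M^*$ for the set of messages ever seen by honest players.

**Blocks.** There is a genesis block $B_0$. Every other block specifies its parent, and hence its entire chain. A block counts as its own ancestor and descendant. We write $V(P)$ for the assignment of seats in the ledger of $P$. The *voters* of a child of $P$ are $V(P)$, and the voters of $B_0$ are $V(B_0)$.

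A *contribution for $P$* is a message signed by a voter of $P$. It names $P$ and contains a set of transactions and a set of seats, called its *late list*. A child $B$ of $P$ consists of contributions for $P$ from $n-f$ distinct seats.

The ledger of $B$ extends that of $P$ by the new transactions in these contributions, in a fixed order, followed by a marker naming $B$. Changes to seats and escrow take effect at the marker. We identify a block with its ledger.

**The excluded set.** For a child $B$ of $P$, let $L(B)$ be the set of seats that appear in at least $f+1$ of the late lists in $B$. Put $E(B_0)=\emptyset$ and
$$E(B)=\begin{cases}E(P)\cup L(B)&\text{if this set has size at most }\kappa,\\ \emptyset&\text{otherwise.}\end{cases}$$
In the second case we say that there is a *reset* at $B$.

**Certificates.** Three kinds of certificate are formed from signatures by the voters of $B$:

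- A *nomination* for $B$ consists of $f+1$ signatures on $(\mathsf{decide},B)$.
- A *QC* for $B$ consists of $n-f$ signatures on $(\mathsf{vote},B)$.
- A *slow certificate* for $B$ consists of $n-f$ signatures on $(\mathsf{slow},B)$.

A block is *certified* in $M$ if each of its ancestors other than $B_0$ has a QC in $M$. A *fork point* of $M$ is a block with two certified children. If $M$ has a fork point, then it has a lowest one, which is an ancestor of all the others.

**Releasing stake.** A *release transaction for $P$* consists of slow certificates for all ancestors of $P$ other than $B_0$. It has effect only in a proper descendant of $P$. It releases the identifiers that held a seat before $P$ and are not in $V(P)$. Honest players form these transactions as soon as they can.

**The instructions.** At timeslot 1, each voter of $B_0$ signs a contribution for $B_0$ with an empty late list. Once a block $P$ is certified in its view, a player carries out the following for each seat that it holds in $V(P)$.

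1. *Agree.* On seeing $n-f$ contributions for $P$, form a child of $P$. Use it as input to an instance of validated agreement among $V(P)$, in which the valid values are the children of $P$. On deciding $B$, sign $(\mathsf{decide},B)$.
2. *Vote.* As soon as a nomination for a child $B$ of $P$ has been seen, sign $(\mathsf{vote},B)$, unless a nomination for another child has also been seen. Vote at most once.
3. *Report.* Exactly $2\Delta$ after voting for $B$, list the seats whose votes for $B$ have not been seen. Once this is done and $B$ is certified, sign a contribution for $B$ with this late list and all transactions seen so far.
4. *Vote slowly.* Exactly $2\Delta^*$ after voting for $B$, sign $(\mathsf{slow},B)$, unless a nomination for another child of $P$ has been seen.

**Weights.** Let $B$ be a child of $P$ with a QC in $M$, and let $Q$ be the set of seats whose votes for $B$ are in $M$. Define
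$$\mathrm{mar}(B,M)=2\,|Q\setminus E(P)|-\big(n-|E(P)|\big).$$
The *weight* $w(B,M)$ is $\infty$ if $M$ contains a slow certificate for $B$. Otherwise it is $\max\{n-2f,\ \mathrm{mar}(B,M)\}$. Weights can only grow as $M$ grows.

**Confirmation and prices.** If $M$ has no fork point, the player confirms the highest certified block. It prices each certified block at the least weight among that block's ancestors other than $B_0$.

### 9.3 The formal specification of the recovery procedure

**Restart ledgers.** Let $D$ be a finite set of messages with fork point $P$. Starting at $P$, move repeatedly to the child that is certified in $D$ and has the greatest weight in $D$, breaking ties in a fixed way. Stop at a block with no certified child.

The *restart ledger* $\sigma(P,D)$ is the ledger of this block, followed by one transaction containing $D$. That transaction slashes every identifier in escrow for which $D$ contains votes for two children of a common block.

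Let $G(P,D)$ be the set of seats with votes in $D$ for two children of $P$. A *restart certificate for $P$* consists of signatures on $(\mathsf{restart},P,D)$, for some such $D$, from $f+1$ seats of $V(P)$ outside $G(P,D)$.

**The instructions.** When a holder of a seat in $V(P)$ first sees that $P$ is a fork point, it waits for $2\Delta^*$. It then runs interactive consistency among $V(P)$ with bound $\Delta^*$, using its current set $M$ as input. It lets $D$ be the union of the output entries, and signs $(\mathsf{restart},P,D)$.

**Confirmation.** Suppose $M$ has a fork point, and let $P$ be the lowest one. The player then quotes no prices. If $M$ contains a restart certificate for $P$, the player confirms the corresponding ledger $\sigma(P,D)$, choosing in a fixed way if there are several. Otherwise it confirms $P$.

### 9.4 Double votes and consistency

**Lemma 2.** *Suppose distinct children $B,B'$ of $P$ have QCs in $M$. Then at least $n-2f$ seats have votes in $M$ for both. If both weights are finite, then at least $\min\{w(B,M),w(B',M)\}$ seats do. All these seats are Byzantine.*

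*Proof.* Let $Q$ and $Q'$ be the two sets of voting seats, and put $E=E(P)$. Each set has size at least $n-f$, so $|Q\cap Q'|\ge n-2f$. Counting only outside $E$,
$$|Q\cap Q'|\ge|Q\setminus E|+|Q'\setminus E|-(n-|E|)=\tfrac12\big(\mathrm{mar}(B,M)+\mathrm{mar}(B',M)\big).$$
If both weights are finite and exceed $n-2f$, they equal the margins, and the second claim follows. If either equals $n-2f$, it follows from the first claim. Finally, an honest seat votes for at most one child of $P$. ∎

**Lemma 3.** *Suppose the execution is timely and $V(P)$ has fewer than $n-f$ Byzantine seats. If a child $B$ of $P$ has a slow certificate, then no other child of $P$ has a QC.*

*Proof.* Some honest player $p$ voted for $B$ at a timeslot $t$, and had seen no other nomination for a child of $P$ by $t+2\Delta^*$. Suppose another child $B'$ has a QC. Then some honest player voted for $B'$ at a timeslot $t'$, without having seen the nomination for $B$. Hence $t'<t+\Delta^*$. But then $p$ has seen the nomination for $B'$ by $t+2\Delta^*$, a contradiction. ∎

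**Lemma 4.** *If $M^*$ has no fork point, then the execution is consistent and every adopted ledger is permanent. If $M^*$ has a fork point, then its lowest fork point $P^*$ is adopted, and $V(P^*)$ has at least $n-2f$ Byzantine seats.*

*Proof.* Each finite subset of $M^*$ is seen by every honest player that is active late enough.

If there is no fork point, the certified blocks form a path. Each honest player moves forward along this path, and the first claim follows.

Otherwise, some honest player eventually sees two certified children of $P^*$. It sees no lower fork point, so it confirms an extension of $P^*$. Lemma 2 gives the count. ∎

In particular, every $(n-2f-1)$-bounded execution is consistent.

### 9.5 Establishing liveness

In this subsection and the next, the execution is $f$-bounded. Since $f\le n-2f-1$, the certified blocks form a path $B_0,B_1,\dots$. Every nomination for a child of an adopted block contains an honest signature. So, by validated agreement, such a block has at most one nominated child.

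Let $c_h$ be the first timeslot at which an honest player has $B_h$ certified. For $h\ge1$, let $u_h$ be the first timeslot at which an honest player has seen a nomination for $B_h$. Put $\bar u_h=\max\{u_h,\mathrm{GST}\}$. Nominations and QCs both contain honest signatures, so $c_{h-1}\le u_h\le c_h$. Set
$$T_0=T_A+6\Delta,\qquad T=2T_0+5\Delta.$$

**Lemma 5.**

1. *For every $h$, we have $c_{h+1}\le\max\{c_h,\mathrm{GST}\}+T_0$.*
2. *A transaction seen by an honest player by $t\ge\mathrm{GST}$ lies in the ledger of some $B_H$ with $c_H\le t+T-4\Delta$.*
3. *From $\bar u_h+2\Delta+2\Delta^*$ on, every active honest player has seen a slow certificate for $B_h$.*

*Proof.* For part 1, let $s=\max\{c_h,\mathrm{GST}\}$. No voter of $B_h$ or member of $V(B_h)$ is released in $B_h$. So the honest ones among them are active from $c_h$ until $c_{h+1}$. Unless $c_{h+1}$ comes sooner, the following events occur:

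- By $s+\Delta$, they all have $B_h$ certified, and the honest voters of $B_h$ have voted (if $h\ge1$).
- By $s+3\Delta$, those voters have signed their contributions.
- By $s+4\Delta$, all honest members of $V(B_h)$ have started the agreement.
- By $s+4\Delta+T_A$, they have decided.

Two further message delays produce a nomination and a QC.

For part 2, note that $c_h\to\infty$, since step 3 gives $u_{h+1}\ge u_h+2\Delta$. Take the least $h$ with $c_h\ge t+\Delta$. Every honest contribution for $B_h$ contains the transaction, and $B_{h+1}$ includes such a contribution. Applying part 1 twice gives $c_{h+1}\le t+\Delta+2T_0=t+T-4\Delta$.

For part 3, consider the honest voters of $B_h$ at time $\bar u_h+\Delta+2\Delta^*$. If one of them has confirmed its own release, then it has seen a slow certificate for $B_h$. Otherwise, all of them voted by $\bar u_h+\Delta$ and have since cast slow votes. In either case, one more message delay suffices. ∎

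Part 2 gives liveness with latency $T$. Together with part 3, it shows that after GST a transaction is priced at $\infty$ within $T+2\Delta^*$. It also shows that the release transaction following a handover is formed and confirmed within $2\Delta^*+O(n\Delta)$. This proves part 1 of Theorem 3.

### 9.6 Counting the stalls

Write $E_h=E(B_h)$ and $L_h=L(B_h)$. Call a height $h\ge1$ *normal* if $u_h\ge\mathrm{GST}$. The normal heights are all those from some $h_0$ on.

**Lemma 6.** *Let $h$ be normal. Then every seat in $L_{h+1}$ is Byzantine in $V(B_{h-1})$. From $u_h+4\Delta$ on, every active honest player has seen a vote for $B_h$ from every seat outside $L_{h+1}$.*

*Proof.* No voter of $B_h$ is released before $u_h+2\Delta^*$. So all honest voters vote during $[u_h,u_h+\Delta]$, and honest late lists are made during $[u_h+2\Delta,u_h+3\Delta]$. These lists contain no honest seat. An honest seat therefore appears in at most $f$ lists.

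The block $B_{h+1}$ contains at least $n-2f\ge f+1$ honest lists. A seat outside $L_{h+1}$ is missing from at least one of them. Its vote was therefore seen by an honest player by $u_h+3\Delta$, and relayed. ∎

Fix a level $a$. Call a height $h$ *weak* if $w(B_h,M)\le a$ for some active honest player at some timeslot at or after $\bar u_h+4\Delta$. Define the slack $s_h=n-a-|E_h|$.

Suppose $h$ is normal and weak. By Lemma 6,
$$a\ge n-|E_{h-1}|-2\,|L_{h+1}\setminus E_{h-1}|,$$
so $|L_{h+1}\setminus E_{h-1}|\ge s_{h-1}/2$. If there is no reset at $B_h$ or $B_{h+1}$, then $E_{h+1}\supseteq E_{h-1}\cup L_{h+1}$, and hence
$$s_{h+1}\le s_{h-1}/2. \tag{2}$$

Let $h_1$ be the least normal weak height. Let $h_{i+1}$ be the least weak height that is at least $h_i+2$. The pairs $\{h_i,h_i+1\}$ are disjoint and cover all normal weak heights.

**From heights to timeslots.** Let $t$ be $a$-delayed, as witnessed at $t'\ge t+T$. Take $B_H$ from part 2 of Lemma 5. The witnessing player has $B_H$ certified at $t'$, so some $B_h$ with $h\le H$ has weight at most $a$ in its view.

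Since $\bar u_h+4\Delta\le t+T$, this height is weak. By part 3 of Lemma 5,
$$\bar u_h\le t+T\le\bar u_h+2\Delta+2\Delta^*.$$
By part 1 of that lemma, $\bar u_h\le\bar u_{h+1}\le\bar u_h+2T_0$. So each pair $\{h_i,h_i+1\}$ accounts for one interval of length at most $W$. The heights that are not normal all have $\bar u_h=\mathrm{GST}$, and together they account for one more interval.

**Proof of part 3 of Theorem 3.** Every height is normal. By Lemma 6, the sets $E_h$ contain only seats that have been Byzantine. There are at most $k\le\kappa$ such seats, so no reset occurs. The slack is therefore nonincreasing and lies in $[n-a-k,\ n-a]$. By (2), it at least halves at each $h_i$. Hence there are at most $K(a,k)$ pairs. ∎

**Proof of part 4 of Theorem 3.** Let $R$ be the number of resets at normal heights. Suppose $r<r'$ are the heights of two consecutive such resets. Then $L_{r+1}\cup\dots\cup L_{r'}$ contains at least $\kappa+1$ seats. By Lemma 6, each of these is Byzantine in one of $V(B_{r-1}),\dots,V(B_{r'-2})$.

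At most $f$ seats are Byzantine in $V(B_{r-1})$. So the blocks $B_r,\dots,B_{r'-2}$ contain at least $\kappa+1-f$ honest departures. It follows that $R\le1+N/(\kappa+1-f)$.

At most $R$ of the pairs contain a reset. The other pairs fall into $R+1$ stretches without resets. Within a stretch, the slack is nonincreasing and lies in $[n-a-\kappa,\ n-a]$. By (2), a stretch therefore contains at most $K(a,\kappa)$ pairs. The number of stalls is at most
$$1+R+(R+1)K(a,\kappa)=(R+1)\big(K(a,\kappa)+1\big).\qquad∎$$

### 9.7 Completing the proof of Theorem 3: Establishing soundness and the EAAC property

Now let the execution be timely and $(n-f-1)$-bounded. Honest identifiers never vote for two children of one block, so no ledger slashes them. If $M^*$ has no fork point, Lemma 4 gives the rest of part 2. So let $P^*$ be its lowest fork point. It is adopted, so $V(P^*)$ has at least $f+1$ honest seats.

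**Lemma 7.** *If $P$ is a descendant of $P^*$, then no identifier in $V(P)$ is released in any adopted ledger.*

*Proof.* Apart from a final slashing transaction, every ledger confirmed by an honest player is that of a block certified in $M^*$. Such a block is either an ancestor of $P^*$ or a descendant of a certified child of $P^*$.

Each certified child of $P^*$ has a certified sibling. By Lemma 3, none of them has a slow certificate. So every effective release transaction in an adopted ledger is for an ancestor of $P^*$. It releases only identifiers that had given up their seats by $P^*$, and these never hold a seat in a descendant of $P^*$. ∎

**Lemma 8.** *There is a set $D^*\subseteq M^*$ such that, from some timeslot on, all active honest players confirm $\sigma(P^*,D^*)$. Whenever an honest player quotes a price, its set $M$ is contained in $D^*$.*

*Proof.* Let $t_0$ be the first timeslot at which an honest player sees that $P^*$ is a fork point. Then $P^*$ is adopted by $t_0$. By Lemma 7, the honest members of $V(P^*)$ are active from $t_0$ on.

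They all see the fork by $t_0+\Delta^*$, so they start interactive consistency during $[t_0+2\Delta^*,\ t_0+3\Delta^*]$. They therefore obtain a common set $D^*$, which contains each of their inputs. None of them is in $G(P^*,D^*)$, so their signatures form a restart certificate.

Now consider any restart certificate for $P^*$, with set $D$. By Lemma 2, $G(P^*,D)$ consists of at least $n-2f$ Byzantine seats. At most $(n-f-1)-(n-2f)=f-1$ Byzantine seats lie outside it. So the certificate contains an honest signature, and $D=D^*$. This proves the first claim.

A player that quotes a price has seen no fork point, so it does so before $t_0+\Delta^*$. Every message it has seen reaches the honest members of $V(P^*)$ by $t_0+2\Delta^*$, and is part of their inputs. ∎

By Lemmas 2, 7 and 8, the Byzantine players forfeit at least $n-2f$ units. This is the EAAC property.

For soundness, suppose an honest player with message set $M$ prices a block $C$ at $\pi$, and that $C$ is not permanent. Then $C$ is not a prefix of $\sigma(P^*,D^*)$. Since $M\subseteq D^*$, the block $C$ is certified in $D^*$.

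The walk that defines the restart ledger stops only at a block with no certified child. So it leaves the chain of $C$ at some descendant $P$ of $P^*$. Let $B$ be the child of $P$ on the chain of $C$, and let $B'$ be the child that the walk chooses. Then
$$w(B',D^*)\ge w(B,D^*)\ge w(B,M)\ge\pi .$$

The block $P$ is adopted, so Lemma 3 applies to it, and both weights are finite. By Lemma 2, $D^*$ contains double votes from at least $\pi$ Byzantine identifiers in $V(P)$. By Lemma 7, none of them is ever released, and the restart ledger slashes them all. So the Byzantine players forfeit $\pi$ units.

These identifiers all hold seats in the single adopted ledger $P$. In an $a$-bounded execution, it follows that $\pi\le a$. This completes the proof of Theorem 3. ∎

## 10 Synchronous resilience with few stalls: The proof of Theorem 4

When $f\ge n/3$, validated agreement in partial synchrony is unavailable. We replace it by one quick attempt, followed if necessary by a fallback.

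**The protocol.** A child of $P$ is now any set of contributions for $P$ from distinct seats. Nominations, votes, late lists, slow votes, excluded sets (with $\kappa=f$) and weights are as in Section 9.2.

Call a block *sealed* if it has a QC and weight above $a$. A block is *final* if it is $B_0$, or if its parent is final and $n-f$ seats have signed $(\mathsf{final},B)$. Players confirm the highest final block. Once $P$ is final in its view, a validator does the following.

1. Wait for $3\Delta$, and then sign a contribution for $P$. Use the late list for $P$ if one has been made, and the empty list otherwise.
2. Run interactive consistency with bound $\Delta$ on these contributions. Sign $(\mathsf{decide},B)$ for the resulting block $B$.
3. Vote, make late lists and vote slowly on the children of $P$, as before.
4. On seeing a sealed child $B$, sign $(\mathsf{final},B)$, unless an alarm for $P$ has been seen.
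5. If no sealed child is seen within $2\Delta^*+T_1$ of $P$ becoming final, sign $(\mathsf{alarm},P)$. An *alarm* consists of $f+1$ such signatures. The value $T_1=O(n\Delta)$ is fixed below.
6. On seeing an alarm, run interactive consistency with bound $\Delta^*$. The input is a new contribution for $P$ with an empty late list, together with the evidence for any sealed child that has been seen. If the output contains a sealed child, sign it as final. Otherwise, sign as final the block formed by the contributions in the output.

**Consistency.** Consider a timely $a$-bounded execution. Lemmas 2 and 3 do not use the condition $n>3f$, and they show that $P$ has at most one sealed child.

If any honest validator enters step 6, then all do so within $\Delta^*$, and they obtain the same output. A validator that signed $B$ in step 4 did so before seeing the alarm, so it includes the evidence for $B$ in its input. Hence all honest final signatures on children of $P$ are for the same block. Since $n-f>a$, no other child becomes final.

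**Liveness.** Consider a timely $f$-bounded execution. Either some honest validator sees a sealed child by its deadline, or all $n-f\ge f+1$ honest validators sign an alarm. In both cases, every honest validator signs a child as final, in step 4 or step 6, within time $O(n\Delta^*)$.

A sealed block was output by an honest validator in step 2, so it contains that validator's contribution. A block formed in step 6 contains all honest contributions. So every final block other than $B_0$ contains an honest contribution, and transactions are confirmed within $O(n\Delta^*)$.

**Stalls.** Suppose $\mathrm{GST}=0$ and $k\le f$ seats are Byzantine. Honest validators start step 2 within $\Delta$ of each other. They therefore nominate one block, which contains all honest contributions. It has a slow certificate within $2\Delta^*+O(n\Delta)$, and we choose $T_1$ large enough that no honest validator signs an alarm.

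The wait in step 1 ensures that honest contributions carry their late lists. There are at least $f+1$ of these, so Lemma 6 and inequality (2) hold as before. The weak heights are therefore covered by at most $K(a,k)$ pairs $\{h_i,h_i+1\}$.

Let $c_h$ now denote the first timeslot at which $B_h$ is final for an honest player. Then $c_h-c_{h-1}$ is $O(n\Delta)$ if $h$ is not weak, and is at most $2\Delta^*+O(n\Delta)$ in any case.

A transaction received at $t$ lies in $B_{h+1}$, where $c_{h-1}<t+\Delta\le c_h$. So it is confirmed within $O(n\Delta)$ unless $h$ or $h+1$ is weak. In that case $h\in\{h_i-1,\ h_i,\ h_i+1\}$ for some $i$. Each pair thus accounts for one interval of length at most $6\Delta^*+O(n\Delta)$. ∎
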